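# Approximating the Single-Item Stochastic Lot-Sizing Problem When All Costs Are Arbitrary Monotone Oracles

Claude

*Autonomous unpublished manuscript*

In the single-item stochastic lot-sizing problem, a facility orders and disposes of stock over $T$ periods in response to independent random demands. Halman, Orlin, and Simchi-Levi (2012) gave a fully polynomial time approximation scheme (FPTAS) for nondecreasing procurement costs. Unless disposal is free, their scheme needs linear holding, backlogging, and disposal costs, a bound on disposal costs relative to the optimum, and a condition that excludes backward disposal.

We show that with zero lead time all three assumptions can be dropped. There is a deterministic FPTAS when the four cost functions are arbitrary monotone oracles and the demand distributions are oracles too. The same holds for every lead time if disposal is forbidden or takes as long as delivery. If disposal is immediate, there is no FPTAS for any fixed positive lead time unless P = NP. When the lead time is part of the input, this hardness persists under free disposal and linear holding and backlogging costs. The scheme stores each value function as the sum of two nonnegative functions that are monotone in opposite directions.

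*Subject classifications:* stochastic lot-sizing; approximation schemes; computational complexity.

## 1. Introduction

The costs of running an inventory are often neither linear nor convex. Orders carry setup charges, discounts, and capacity limits. Storage is rented in blocks, a shortage can trigger a lump-sum penalty, and removing surplus stock can be expensive or impossible. Too much stock is then as harmful as too little, and the optimal cost may have several local minima as a function of the stock level. We ask whether near-optimal policies can be computed efficiently when all that is known about the costs is that a larger quantity never costs less.

### 1.1. Single-Item Stochastic Lot-Sizing Problem (SLS)

Period $t=1,\dots,T$ starts with inventory level $I_t$, where a negative level is a backlog. An order $x_t\in\mathbb Z^+$ is placed, and the order placed $L$ periods earlier arrives ($x_t=0$ for $t\le0$). The demand $D_t$ is then revealed, and $y_t\in\mathbb Z^+$ units are disposed of. Thus

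$$I_{t+1}=I_t+x_{t-L}-D_t-y_t. \tag{1}$$

Given $I_1$, we seek

$$z^*=\min\; E\sum_{t=1}^T\big[c_t(x_t)+d_t(y_t)+h_t(I_{t+1})\big],$$

where the minimum is over nonanticipating policies. The data are as follows.

- The procurement and disposal costs $c_t,d_t:\mathbb Z^+\to\mathbb Q^+\cup\{\infty\}$ are nondecreasing and vanish at 0. Infinite values express capacities or a ban on disposal.
- The holding/backlogging cost $h_t:\mathbb Z\to\mathbb Q^+$ vanishes at 0, is nondecreasing to the right of 0, and is nonincreasing to the left of 0.
- The demands are independent and take integer values in $[-M,M]$, where $M\ge1$. A negative demand is a return.
- A positive disposal must leave $I_{t+1}\ge\lambda$. We allow both $\lambda=0$ (only stock on hand can be discarded) and $\lambda=-\infty$.

### 1.2. Oracles and the Assumptions of the Earlier Scheme

Let $U=|I_1|+2TM$. The costs and the cumulative distribution functions (CDFs) of the demands are given by exact oracles. On arguments in $[-2U,2U]$, each finite answer is a fraction whose numerator and denominator have at most $\beta$ bits. An FPTAS receives $\epsilon\in(0,1]$ and returns a policy and a number $\tilde z$ such that

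$$z^*\le\text{expected cost of the policy}\le\tilde z\le(1+\epsilon)z^*, \tag{2}$$

in time polynomial in $T$, $\log U$, $\beta$, and $1/\epsilon$.

Halman, Orlin, and Simchi-Levi (2012), henceforth HOS, give an FPTAS when disposal is free (their Theorem 7). Their main lot-sizing result (Theorem 8) allows costly disposal under three assumptions:

1. Holding, backlogging, and disposal costs are linear.
2. For some constant $\kappa>0$, every solution, started in any period and at any level, costs in expectation at least $\kappa$ times the cost of disposing of the expected net demand.
3. Backlogging a unit in order to dispose of it one period earlier is strictly more expensive than the cheapest disposal from the current period on.

### 1.3. Our Results

Our main result, Theorem 3, is that SLS with $L=0$ admits an FPTAS with no assumption beyond those of §1.1.

The added generality does not worsen the running time. Apart from logarithms and factors that depend on the numerical range of the data, HOS report a dependence of $T^3/\epsilon^2$. We match this deterministically. We reduce it to $T^2/\epsilon^2+sT^2/\epsilon$ when each demand is listed explicitly with at most $s$ values, and to $T^2/\epsilon^2+T^{7/3}/\epsilon^{4/3}$ with CDF oracles and randomization.

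HOS treat positive lead times by passing to the inventory position (their §7.2). This step is exact when disposal is forbidden or is delayed by the same $L$ periods as an order. In that setting Theorem 4 gives an FPTAS for every $L$, again without assumptions 1–3.

With the immediate disposal of (1), the step is not exact, and we show that no other method gives an FPTAS unless P = NP. Theorem 1 proves this for general monotone costs and every fixed $L\ge1$. Theorem 2 proves it under assumptions 1–3, with free disposal, when $L$ is part of the input. The extension in HOS to arbitrary lead times should therefore be understood in the inventory-position model.

### 1.4. Relevance to Existing Literature

Deterministic capacitated lot-sizing has FPTASs due to van Hoesel and Wagelmans (2001), Chubanov et al. (2006), and Ng et al. (2010). Halman et al. (2009) proved the stochastic problem #P-hard and gave an FPTAS for convex costs. The framework of Halman et al. (2014) was developed further by Halman et al. (2015), Halman and Nannicini (2019), Halman (2020), and Alon and Halman (2021). These frameworks need convex or monotone value functions, and the value functions of SLS are in general neither.

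For setup costs without disposal, Levi and Shi (2013) give a 3-approximation, and Shi et al. (2014) give a 4-approximation with capacities. Both allow correlated demands, which we do not. For independent demands our results replace these factors by $1+\epsilon$. Rossi et al. (2023) discuss how irregular optimal policies can be under setups and capacities. We know of no earlier FPTAS that covers this model without a condition such as assumption 2.

### 1.5. Technique Used

We build on the $K$-approximation sets of Halman et al. (2009), which compress a nonnegative monotone function into a short step function. HOS make the value function monotone by adding a linear potential, which they subtract at the end. The subtraction magnifies errors, and assumption 2 limits the magnification.

We instead store a value function as $A+B$, where $A$ is nondecreasing, $B$ is nonincreasing, and both are nonnegative. Any function on a finite interval has such a decomposition if signs are unrestricted. Nonnegativity is what allows the two parts to be rounded separately with small relative error. We show that an optimal order can be absorbed entirely into $B$, and an optimal disposal entirely into $A$.

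Without disposal, $A$ is essentially the future holding cost that the current stock has already made unavoidable. Separating this cost is the idea behind the marginal cost accounting of Levi et al. (2007), who used it to obtain constant-factor guarantees.

### 1.6. Our Contribution

The paper makes two contributions. First, it identifies a compressible class of nonmonotone, nonconvex functions that is closed under the dynamic programming recursion of SLS, and so removes assumptions 1–3. Second, it determines the role of the lead time: unless P = NP, the problem of §1.1 with a fixed $L$ has an FPTAS exactly when $L=0$.

### 1.7. Organization of the Paper

Section 2 proves the hardness results, which are not used later. Section 3 develops the rules for computing with pairs of monotone functions, and §4 derives the FPTAS. Section 5 treats lead times, cash balance, and lost sales. Section 6 lists open problems.

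## 2. Hardness Results

In this section disposal is immediate, as in (1). Both theorems hold for either value of $\lambda$, with explicit cost functions and with nonnegative demands that take at most two values each. We write $\mathbf 1[\cdot]$ for an indicator.

**Theorem 1.** *For every fixed $L\ge1$, SLS has no FPTAS unless P = NP.*

**Proof.** We reduce from Subset Sum, first for $L=1$. Let $a_1,\dots,a_n$ be positive integers with sum $a$, and let $\tau\in[1,a]$ be the target. Put

$$w=10n^3,\qquad \theta_i=2ia,\qquad r_i=\theta_i+a_i+\dots+a_n,\qquad G=\theta_n,\qquad I_1=nG.$$

Then $a<\theta_1<r_1<\theta_2<\dots<\theta_n<r_n$.

In period $i\le n$, a positive order costs 1 and is limited to $a_i$ units, and a positive disposal costs 1. The demand is 0 with probability $1/(w+1)$, an event we call a *lull*, and is $G$ otherwise. Let $\ell_i=I_{i+1}-(n-i)G$, so that $\ell_0=0$ and

$$\ell_i=\ell_{i-1}+x_{i-1}+(G-D_i)-y_i.$$

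The holding cost in period $i$ is $nw\,\mathbf 1[\ell_i>\theta_i]$, and backlogging is free.

Two more periods follow, with no ordering or disposal. Write $\ell=\ell_n+x_n$. Period $n+1$ has no demand and has holding cost $\mathbf 1[\ell>\tau]$. Period $n+2$ has demand $r_n$ and cost

$$h_{n+2}(\ell-r_n)=\mathbf 1[\ell<\tau]+w\,|\{j:\ell<r_j\}|. \tag{3}$$

This function is nonincreasing and vanishes for $\ell\ge r_n$, so it is a valid backlogging cost.

Divide all expected costs by $(w/(w+1))^n$. A scenario with $k$ lulls then has weight $w^{-k}$. Let $C=nw+n(n+1)/2$.

*Lower bound.* Fix a deterministic policy of finite cost, and let $x_1,\dots,x_n$ be its orders in the scenario without lulls. In that scenario $\ell\le a<r_1$. The cost there is therefore $nw+\sum_i\mathbf 1[x_i>0]+e$, where $e\ge0$, and $e\ge1$ unless nothing is disposed of and $\sum_ix_i=\tau$.

Now suppose the only lull is in period $i$. The order of period $i$ is still $x_i$, because it precedes $D_i$. Either the policy pays $nw$ in period $i$, or $\ell_i\le\theta_i$ and hence $\ell\le r_i-(a_i-x_i)$. In both cases it pays at least $w(n-i+\mathbf 1[x_i<a_i])$. Summing these $n+1$ scenarios with their weights gives at least

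$$C+e+\sum_{i=1}^n\mathbf 1[0<x_i<a_i].$$

If no subset sums to $\tau$, this is at least $C+1$.

*Upper bound.* Suppose $\sum_{i\in J}a_i=\tau$. In period $i$, order $a_i\mathbf 1[i\in J]$ if no lull has been seen and $a_i$ otherwise, and dispose of just enough to keep $\ell_i\le\theta_i$. Only stock on hand is discarded, and no holding cost is paid in periods $1,\dots,n$.

Without lulls the cost is $nw+|J|$. With a single lull in period $i$, we have $\ell_i=\theta_i$, nothing is discarded later, and the second term of (3) equals $w(n-i+\mathbf 1[i\notin J])$. In every scenario that term is at most $nw$, and all other costs total at most $3n$. The normalized cost is thus at most

$$C+\frac{3n^2}{w}+2nw\sum_{k\ge2}\binom nk w^{-k}\le C+\frac{3n^2}{w}+2nw\Big(\frac nw\Big)^2\le C+\frac12 .$$

Since $C\le11n^4$, an FPTAS run with $\epsilon=1/(24n^4)$ separates the two cases. For $L>1$, insert $L-1$ periods after each of the first $n$, with no demand, ordering, disposal, or cost. ∎

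Long lead times cause hardness under much simpler costs. The next proof passes through a fixed-charge interval covering problem, of the kind studied by Li (2017).

**Theorem 2.** *If $L$ is part of the input, SLS has no FPTAS unless P = NP, even when disposal is free, holding and backlogging costs are linear, and all backlogging rates are positive. Such instances satisfy assumptions 1–3.*

**Proof.** Assumption 2 holds because disposal costs nothing, and assumption 3 because the backlogging rates are positive. We reduce from Vertex Cover.

*A covering problem.* Given a graph on $\{1,\dots,n\}$, assign to vertex $j$ a block of nonnegative integer variables $(\xi_{3j-2},\xi_{3j-1},\xi_{3j})$. They have capacities $(1,2,1)$ and, when positive, incur fixed charges $(n+1,2n+1,n+1)$. Each block must sum to at least 2. Each edge $\{i,j\}$ with $i<j$ imposes

$$\xi_{3i}+\dots+\xi_{3j-2}\ge2(j-i-1)+1.$$

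A block equal to $(0,2,0)$ costs $2n+1$, one equal to $(1,0,1)$ costs $2n+2$, and any other feasible block costs at least $3n+2$. Using $(1,0,1)$ everywhere is feasible and costs $n(2n+2)$, so an optimal solution uses only the first two patterns. The edge constraint then says that block $i$ or block $j$ is $(1,0,1)$. Hence the optimum $C$ equals $n(2n+1)$ plus the size of a minimum vertex cover.

*The SLS instance.* Write all the constraints as $\xi_{s_k}+\dots+\xi_{e_k}\ge r_k$ for $k=1,\dots,m$, where $r_k\le2n$. Put

$$\alpha_k=2^{k+1}n,\qquad \Omega=n(2n+2)+1,\qquad Q=32m\Omega\alpha_{m+1},\qquad w_k=2\Omega Q^k.$$

These numbers have polynomially many bits. For $j=1,\dots,3n$ in turn, create the following periods:

- a *clearing* period with holding rate $w_m$;
- for each $k$ with $s_k=j$, a period whose demand is $\alpha_k$ with probability $Q^{-k}$ (*shock* $k$) and 0 otherwise;
- a period in which an order $\xi_j$ arrives, with the capacity and charge given above;
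- for each $k$ with $e_k=j$, a *test* period with backlogging rate $w_k$, in which a free order of at most $\alpha_k-r_k$ units arrives, followed at once by a period with demand $\alpha_k-r_k$.

Let $L$ be the number of these periods. Precede them by $L$ periods in which the orders are placed, and allow no other orders. Set $I_1=0$. Unspecified demands and holding rates are 0, and unspecified backlogging rates are $1/(4T\alpha_{m+1})$. All orders are fixed before any random demand is seen.

*Lower bound.* If $\xi$ is feasible, its charges total at least $C$. Suppose it violates constraint $k$. With probability at least $Q^{-k}/2$, shock $k$ is the only shock. In that scenario, either stock remains after the clearing period of $s_k$, or the level at test $k$ is at most $\xi_{s_k}+\dots+\xi_{e_k}-r_k\le-1$. At least $w_k$ is paid in both cases, so the expected cost is at least $\Omega>C$. Thus $z^*\ge C$.

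*Upper bound.* Order an optimal $\xi$ and take every free order in full. Discard all stock on hand in clearing periods, and nothing otherwise. Let $Z$ be the set of shocks that occur. The level is always at least $-\sum_{i\in Z}\alpha_i>-\alpha_{m+1}$, and at test $k$ it is at least $\alpha_k-r_k-\sum_{i\in Z}\alpha_i$.

Since $\sum_{i<k}\alpha_i=\alpha_k-4n$, test $k$ has no backlog if $Z\subseteq\{1,\dots,k-1\}$. If $Z=\{k\}$, the level is 0 after the clearing period of $s_k$. Nothing is discarded between then and test $k$, because $\alpha_k\ge4n\ge\sum_j\xi_j$. The level at the test is therefore $\xi_{s_k}+\dots+\xi_{e_k}-r_k\ge0$.

In the remaining cases $Z$ contains an index above $k$, or contains $k$ and another index. This has probability at most $4Q^{-k-1}$. The tests therefore cost at most $8m\Omega\alpha_{m+1}/Q=1/4$ in expectation, and all other backlogs cost at most $1/4$.

Hence $C\le z^*\le C+1/2$. An FPTAS run with $\epsilon=1/(2\Omega)$ gives $\lfloor\tilde z\rfloor=C$. ∎

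**Remark 1.** HOS use finite costs, and they require zero demand in the last $L+1$ periods and zero final stock. Both reductions can meet these conventions. Replace $\infty$ by a sufficiently large number with polynomially many bits. Then append $L+1$ periods without demand, with free ordering in the first and free disposal in the last. In Theorem 2 the appended periods use the default rates, computed with the new $T$.

## 3. Monotone Pairs and Their Calculus of Approximation

Let $S=\{-U,\dots,U\}$, and fix rationals $\sigma>0$ and $W\ge2\sigma$. A function on $S$ is extended to $\mathbb Z$ by its values at the endpoints. A step function is stored as a sorted list of its *pieces*, the intervals on which it is constant.

Running times count arithmetic operations and oracle calls. The notation $\tilde O$ hides factors polylogarithmic in $U$, in the displayed parameters, and in the inverse of the failure probability, if there is one.

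**Definition 1.** A *monotone pair* is a pair of functions $A,B:S\to[\sigma,\infty)$ with $A$ nondecreasing and $B$ nonincreasing. It *represents* the function $A+B$.

For a positive integer $N$ and $x\ge0$, let $[x]_N$ be the least number that is at least $x$ and has the form $\sigma2^e(1+j/N)$, with integers $e\ge0$ and $0\le j<N$. Then

$$x\le[x]_N\le\max\{\sigma,(1+1/N)x\}. \tag{4}$$

The next lemma is the $K$-approximation set construction of Halman et al. (2009), on a fixed grid.

**Lemma 1.** *If $f$ is monotone on an interval of $O(U)$ integers and has values in $[0,W]$, then $[f]_N$ is monotone and has $O(N\log(W/\sigma))$ pieces. Each piece can be found with $O(\log U)$ evaluations of $f$.*

**Proof.** Rounding preserves order, and the grid has $N$ points per doubling. Binary search locates the end of each piece. ∎

By (4), rounding both members of a monotone pair gives a monotone pair, and multiplies the represented function at each point by a factor in $[1,1+1/N]$. The componentwise sum of two monotone pairs is also a monotone pair. It remains to handle decisions and expectations.

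### 3.1. Ordering and Disposal

Let $c$ and $d$ be nondecreasing costs that vanish at 0. For a ceiling $\mu$ and a floor $\nu$, define

$$\mathrm{Up}_{c,\mu}f(u)=\min_{u\le v\le\max\{u,\mu\}}\{c(v-u)+f(v)\},$$

$$\mathrm{Down}_{d,\nu}f(u)=\min_{\min\{u,\nu\}\le v\le u}\{d(u-v)+f(v)\}.$$

The reflection $u\mapsto-u$ exchanges the two operators. We use the following observation twice:

> (∗) If $u<u'\le v$ and $v$ is admissible for $u$ in $\mathrm{Up}_{c,\mu}$, then $v$ is admissible for $u'$, and $c(v-u')\le c(v-u)$.

**Proposition 1 (Closure under Decisions).** *Let $(A,B)$ be a monotone pair and let $\mu,\nu\in S$.*

1. *If $g=\mathrm{Up}_{c,\mu}(A+B)$, then $(A,\,g-A)$ is a monotone pair.*
2. *If $g=\mathrm{Down}_{d,\nu}(A+B)$, then $(g-B,\,B)$ is a monotone pair.*

**Proof.** By reflection it suffices to prove part 1. Put $B'=g-A$. The choice $v=u$ shows that $B'\le B$. If $v$ attains the minimum at $u$, then

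$$B'(u)=c(v-u)+\big(A(v)-A(u)\big)+B(v)\ge B(v)\ge\sigma. \tag{5}$$

It remains to show that $B'(u')\le B'(u)$ for $u'>u$. If $v\ge u'$, then $g(u')\le g(u)$ by (∗), and $A(u')\ge A(u)$, so the inequality holds. If $v<u'$, then by (5),

$$B'(u')\le B(u')\le B(v)\le B'(u).\qquad∎$$

**Proposition 2 (Computing Decisions).** *Suppose $A$ and $B$ have at most $n$ pieces, and $c$ and $d$ have at most $m$ pieces on $\{0,\dots,2U\}$. Each pair in Proposition 1 can be computed exactly in $\tilde O(nm)$ time, together with a table of size $O(nm)$ that gives a minimizer for every $u\in S$.*

**Proof.** Consider part 1 and put $f=A+B$. For $u>\mu$ we have $g(u)=f(u)$. Restrict $f$ to the levels at most $\mu$. Take any piece $[l,r]$ of this restriction, with value $\phi$, and any piece of $c$, with right endpoint $e$ and finite value $\gamma$. Draw a horizontal segment over $[l-e,r]$ at height $\gamma+\phi$.

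For $u\le\mu$, we claim that $g(u)$ is the height of the lowest segment over $u$. If $v$ is a minimizer, the pieces containing $v$ and $v-u$ give a segment over $u$ of height $g(u)$. Conversely, if $u\in[l-e,r]$, then $v=\max\{u,l\}$ is admissible, lies in $[l,r]$, and has $v-u\le e$. Its cost is thus at most $\gamma+\phi$.

A sweep with a priority queue finds the lower envelope of the $O(nm)$ segments. We store $l$ with each piece of the envelope, and subtract $A$ by merging breakpoints. ∎

The subtraction of $A$ is exact, so it introduces no error.

### 3.2. On Approximating Expectations

Part 1 of the next proposition is essentially Corollary 1 of HOS. Part 3 uses stratified sampling, a classical method of numerical integration (Haber 1966; for monotone integrands, see Novak 1992). One construction proves both.

**Proposition 3 (Expectation).** *Let $A:S\to[\sigma,W]$ be a monotone step function with $n$ pieces. Let $D$ take integer values in $[-M,M]$, and put $r(u)=E\,A(u-D)$ and $\Gamma=\log(WN/\sigma)$. One can compute a step function $\hat A$, monotone in the same direction as $A$, with $r\le\hat A\le(1+1/N)r$ on $S$,*

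1. *in $\tilde O(n+\Gamma^2N^2)$ time from a CDF oracle;*
2. *in $\tilde O(ns)$ time if $D$ is listed explicitly with $s$ values;*
3. *in $\tilde O(n+\Gamma^2N^{4/3})$ time from a CDF oracle, with success probability at least $1-\delta$.*

**Proof.** The CDF of $-D$ is available from that of $D$, so by reflection we may assume that $A$ is nondecreasing. For part 2, each jump of $A$ and each value of $D$ contribute one jump to $r$. Sorting these jumps gives $r$ exactly.

*The expectation as an area.* Let $F$ be the CDF of $D$, and define

$$q(p)=\min\{x:F(x)\ge p\},\qquad v(\alpha)=\inf\{x\in\mathbb Z:A(x)\ge\alpha\}\in\mathbb Z\cup\{\pm\infty\}.$$

Both are nondecreasing and can be evaluated by binary search. Fix $u\in S$, write $r=r(u)$, and let

$$R=\{(\alpha,p)\in(0,W]\times(0,1]:\ v(\alpha)+q(p)\le u\}.$$

The condition is equivalent to $\alpha\le A(u-q(p))$, so $R$ has area $r\ge\sigma$. Moreover, $R$ is closed downward in the open positive quadrant.

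Put $\rho=1/(12N)$, and let $\theta$ be the largest power of two with $2\theta W\le\rho\sigma$. The part of $R$ outside the box $(\theta W,W]\times(\theta,1]$ has area at most $2\theta W\le\rho r$.

*Cells.* Cut $(\theta,1]$ at the powers of two, and cut each part into $k$ equal intervals, open on the left. Use this partition for $p$, and the same partition scaled by $W$ for $\alpha$. This divides the box into $O(k^2\Gamma^2)$ cells.

Choose one point in each cell, without reference to $u$, and let $X(u)$ be the total area of the cells whose point lies in $R$. Each cell contributes its area exactly when $u\ge v(\alpha)+q(p)$ at its chosen point. Hence $X$ is a nondecreasing step function, computable in $\tilde O(n+k^2\Gamma^2)$ time.

Call a cell *mixed* if it meets both $R$ and its complement. Two points of a cell differ in each coordinate by a factor of at most $\gamma=1+1/k$. Since $R$ is closed downward, every mixed cell lies in $\gamma R\setminus\gamma^{-1}R$. Therefore

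$$\text{the mixed cells have total area at most }(\gamma^2-\gamma^{-2})r\le5r/k. \tag{6}$$

If a mixed cell has lower left corner $(\alpha,p)$, then $R$ contains $(0,\alpha]\times(0,p]$. Therefore

$$\text{each mixed cell has area at most }\alpha p/k^2\le r/k^2. \tag{7}$$

*Choosing the points.* For part 1, take $k=60N$ and choose the upper right corners. By (6) and the bound outside the box, $|X(u)-r|\le2\rho r$.

For part 3, take an integer $k=\tilde O(N^{2/3})$ with $2\rho^2k^3/5\ge\ln(2|S|/\delta)$. Divide each cell into $60N\times60N$ equal subcells, and independently in each cell choose the upper right corner of a uniformly random subcell. Then $EX(u)$ is the deterministic estimate with parameter $60Nk$, so $|EX(u)-r|\le2\rho r$.

Only mixed cells contribute randomly to $X(u)$. By (6) and (7), their squared areas sum to at most $5r^2/k^3$. Hoeffding's (1963) inequality states that a sum of independent variables with ranges of lengths $b_i$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum b_i^2)$. Thus

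$$\operatorname{Prob}\big(|X(u)-EX(u)|>\rho r\big)\le2\exp(-2\rho^2k^3/5)\le\delta/|S|.$$

So $|X(u)-r(u)|\le3\rho r(u)$ for all $u\in S$, always in part 1 and with probability at least $1-\delta$ in part 3. Return $\hat A=X/(1-3\rho)$, and note that $(1+3\rho)/(1-3\rho)\le1+1/N$. ∎

## 4. An FPTAS for Single-Item Stochastic Lot-Sizing

Let $L=0$. Then $z^*=z_1(I_1)$, where $z_{T+1}=0$ and, on $\mathbb Z$,

$$f_t=\mathrm{Down}_{d_t,\lambda}(h_t+z_{t+1}),\qquad g_t(u)=E\,f_t(u-D_t),\qquad z_t=\mathrm{Up}_{c_t,\infty}\,g_t. \tag{8}$$

We first reduce the state space to $S$. Put $\mu=TM$ and $\nu=\max\{\lambda,-TM\}$. A policy is *confined* if every positive order ends at a level at most $\mu$ and every positive disposal ends at a level at least $\nu$. A function is *outward monotone beyond* $R\ge0$ if it is nondecreasing on $[R,\infty)$ and nonincreasing on $(-\infty,-R]$.

**Lemma 2.** *Suppose each $h_t$ is outward monotone beyond $(T-t)M$, as it is in SLS. Then some confined policy is optimal. Under any confined policy, all levels reached in periods $1,\dots,t$ have absolute value at most $|I_1|+TM+tM$, and so lie in $S$.*

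**Proof.** Let $f$ be outward monotone beyond $R$, and let $g$ result from applying $\mathrm{Up}$ to $f$, with any ceiling. A target above $\max\{u,R\}$ can be lowered to $\max\{u,R\}$ at no extra cost. In particular, the minimum is attained, and $g=f$ on $[R,\infty)$.

Let $u<u'\le-R$, and let $v$ be a minimizer at $u$. If $v\ge u'$, then $g(u')\le g(u)$ by (∗). Otherwise $g(u')\le f(u')\le f(v)\le g(u)$. So $g$ is outward monotone beyond $R$. The reflected statements hold for $\mathrm{Down}$.

Taking an expectation over $D_t$ increases $R$ by at most $M$. By backward induction, $h_t+z_{t+1}$ and $f_t$ are outward monotone beyond $(T-t)M$, and $g_t$ and $z_t$ beyond $(T-t+1)M$. Hence the minimizers in (8) can be chosen to form a confined policy.

Finally, a confined decision never increases $\max\{|\text{level}|,TM\}$, and a demand increases it by at most $M$. ∎

From now on we run (8) on $S$, with ceiling $\mu$, floor $\nu$, and the endpoint convention of §3. By Lemma 2 this changes neither $z^*$ nor the cost of any confined policy started at $I_1$.

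To state the running time, let $\zeta$ be a positive lower bound on $z^*$ if one is supplied, and let $\zeta=2^{-(2T+1)\beta}$ otherwise. A scenario of positive probability has probability at least $2^{-2T\beta}$, and a positive cost is at least $2^{-\beta}$. So in either case

$$\text{every deterministic confined policy has expected cost }0\text{ or at least }\zeta. \tag{9}$$

Let $H$ be the maximum of $\zeta$ and all the values $h_t(\pm U)$, and put

$$\Lambda=\log_2\frac{2TH}{\epsilon\zeta}.$$

This is the logarithm of the numerical range of the instance. With the default $\zeta$ we have $\Lambda=O(T\beta+\log(1/\epsilon))$.

**Theorem 3.** *SLS with $L=0$, independent demands, and arbitrary monotone costs as in §1.1 admits an FPTAS. A policy and a number satisfying (2) can be computed*

1. *deterministically in $\tilde O(T^3\Lambda^2/\epsilon^2)$ time from CDF oracles;*
2. *deterministically in $\tilde O(T^2\Lambda^2/\epsilon^2+sT^2\Lambda/\epsilon)$ time if each demand is listed explicitly with at most $s$ values;*
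3. *in $\tilde O(T^2\Lambda^2/\epsilon^2+T^{7/3}\Lambda^2/\epsilon^{4/3})$ time from CDF oracles, with success probability at least $1-\delta$.*

**Proof.** Set

$$\sigma=\frac{\epsilon\zeta}{64T},\qquad W=2TH,\qquad N_0=\lceil8/\epsilon\rceil,\qquad N=\lceil32T/\epsilon\rceil,\qquad K=1+1/N.$$

*Rounding the costs.* Errors in the single-period costs do not compound, so the coarse parameter $N_0$ suffices for them. Let $\hat c_t(0)=0$. For $0<x\le2U$, let $\hat c_t(x)=[c_t(x)]_{N_0}$ if $c_t(x)\le TH$, and $\hat c_t(x)=\infty$ otherwise. Define $\hat d_t$ in the same way. Let $\hat h_t$ be the function represented by the monotone pair

$$\big([h_t(\max\{u,0\})]_{N_0},\ [h_t(\min\{u,0\})]_{N_0}\big).$$

By (4), with one $\sigma$ to spare for use in §5,

$$h_t\le\hat h_t\le(1+\epsilon/8)h_t+3\sigma. \tag{10}$$

Add a terminal cost $2\sigma$, and let $\hat z_t$ be the exact value functions of this rounded instance.

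Rounding does not lower the cost of any policy. In the original instance on $S$, never ordering or disposing costs at most $H$ per period. So the optimal policy given by (8) never pays more than $TH$ for one decision. Evaluating this policy in the rounded instance gives

$$\hat z_1(I_1)\le(1+\epsilon/8)z^*+(5T+2)\sigma\le(1+\epsilon/8)z^*+\epsilon\zeta/8. \tag{11}$$

*The algorithm.* Start with the constant pair $(A,B)=(\sigma,\sigma)$. For $t=T,\dots,1$, perform the steps below. To *round* is to replace $(A,B)$ by $([A]_N,[B]_N)$.

1. Add the pair representing $\hat h_t$ to $(A,B)$.
2. Apply $\mathrm{Down}_{\hat d_t,\nu}$ by Propositions 1 and 2, store the minimizers, and round.
3. Apply Proposition 3 with $D=D_t$ to $A$ and to $B$, and round.
4. Apply $\mathrm{Up}_{\hat c_t,\mu}$ by Propositions 1 and 2, store the minimizers, and round.

Let $\tilde z_t=A+B$ at the end of iteration $t$. The output policy orders and disposes according to the stored minimizers, so it is confined.

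In the randomized version each call to Proposition 3 has failure probability $\delta/(2T)$, and the algorithm stops if a value leaves $[\sigma,W]$. We condition on all calls succeeding.

*Error analysis.* Every step returns a monotone pair. On the represented function $A+B$, one iteration performs the exact operations of the rounded recursion, together with four perturbations: three roundings and the approximation in Proposition 3. Each perturbation multiplies $A+B$ at each point by a factor in $[1,K]$.

Each exact operation $\Phi$ preserves pointwise order. Because costs are nonnegative, it also satisfies $\Phi(af)\le a\Phi(f)$ for $a\ge1$. By backward induction,

$$\hat z_t\le\tilde z_t\le K^{4(T-t+1)}\hat z_t\le e^{\epsilon/8}\hat z_t\le(1+\epsilon/4)\hat z_t. \tag{12}$$

The same factor bounds the intermediate functions. By (10), the exact functions of the rounded recursion are at most $9TH/8+(3T+2)\sigma\le5TH/4$. The induction therefore also keeps all computed values below $W$, as Lemma 1 and Proposition 3 require.

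No perturbation lowers a value, and the stored decisions attain the minima in steps 2 and 4. A second backward induction shows that the rounded cost of the output policy from period $t$ on is at most $\tilde z_t$. Its true expected cost is thus at most $\tilde z=\tilde z_1(I_1)$.

If $z^*\ge\zeta$, then (11) and (12) give $\tilde z\le(1+\epsilon/4)^2z^*\le(1+\epsilon)z^*$. Otherwise $z^*=0$ by (9), and (11) and (12) give $\tilde z<\zeta$. The output policy then costs 0, again by (9). Reporting 0 whenever $\tilde z<\zeta$ yields (2) in both cases.

*Running time.* By Lemma 1, each rounded cost has $m=O(\Lambda/\epsilon)$ pieces, and each pair passed to Proposition 2 or 3 has $n=O(T\Lambda/\epsilon)$ pieces. Steps 1, 2, and 4 take $\tilde O(Tnm)=\tilde O(T^2\Lambda^2/\epsilon^2)$ time in total. Step 3 makes $2T$ calls to Proposition 3, with $\Gamma=O(\Lambda)$ and $N=O(T/\epsilon)$. This gives the three bounds. All function values return to the rounding grid in every iteration, so all numbers have polynomially many bits. ∎

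## 5. Extensions

### 5.1. Positive Lead Times

Suppose that a disposal decided in period $t$ takes effect in period $t+L$, so that (1) becomes

$$I_{t+1}=I_t+x_{t-L}-y_{t-L}-D_t, \tag{13}$$

with $x_t=y_t=0$ for $t\le0$. The inventory position is defined by $P_1=I_1$ and $P_{t+1}=P_t+x_t-D_t-y_t$, and the floor $\lambda$ now applies to it. If disposal is forbidden, (13) and (1) coincide.

**Theorem 4.** *SLS with dynamics (13) and $1\le L<T$ admits a deterministic FPTAS that runs in $\tilde O((T^3+TL^3)\Lambda^2/\epsilon^2)$ time. In particular, this holds for SLS without disposal.*

**Proof.** We use the standard inventory-position reduction (Zipkin 2000). For $t\le T-L$ we have $I_{t+L+1}=P_{t+1}-D_{t+1}-\dots-D_{t+L}$, and these demands are independent of $P_{t+1}$. Define

$$G_t(u)=E\,h_{t+L}(u-D_{t+1}-\dots-D_{t+L}).$$

For $j=1,\dots,L$, let $G_{T-L+j}$ be the constant $E\,h_j(I_1-D_1-\dots-D_j)$. The problem is then exactly a zero-lead-time problem in the position, with $G_t$ in place of $h_t$.

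Each $G_t$ is outward monotone beyond $(T-t)M$, so Lemma 2 applies. Its bound on the levels shows that $P_{t+1}-D_{t+1}-\dots-D_{t+j}$ lies in $S$ under a confined policy whenever $t+j\le T$. We may therefore compute $G_t$ by successive expectations on $S$, with the endpoint convention. The resulting function is at most $H$, and (9) still holds.

Let $N'=\lceil16(2L+1)/\epsilon\rceil$. Round the two monotone parts of $h_{t+L}$ with parameter $N'$. Then apply Proposition 3 and round, with the same parameter, for each of $D_{t+L},\dots,D_{t+1}$. The constants are obtained in the same way, by evaluating at $I_1$. Since $(1+1/N')^{2L+1}\le1+\epsilon/8$, we get a monotone pair that represents a function $\hat G_t$ with

$$G_t\le\hat G_t\le(1+\epsilon/8)(G_t+2\sigma)\le(1+\epsilon/8)G_t+3\sigma.$$

This is (10), and the pair has $O(T\Lambda/\epsilon)$ pieces. The rest of the proof of Theorem 3 applies unchanged. The $O(TL)$ additional calls take $\tilde O(L^2\Lambda^2/\epsilon^2)$ time each. ∎

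### 5.2. Cash Balance and Lost Sales

In the stochastic cash balance problem (Neave 1970), the balance may be raised at cost $c_t$ or lowered at cost $d_t$ before the net outflow $D_t$ is seen. The cost $h_t$ is charged afterward. In the lost-sales variant of SLS, a level $u<0$ after demand is reset to 0 at a penalty $p_t(-u)$, where $p_t$ is a finite nondecreasing oracle with $p_t(0)=0$.

**Corollary 1.** *With zero lead time and data as in §§1.1–1.2, both problems admit an FPTAS.*

**Proof.** For cash balance, replace each period by two SLS periods. The first permits only disposal and has no demand or holding cost. The second permits only ordering and carries $D_t$ and $h_t$. Lowering and then raising the balance costs at least as much as the net transfer, so the two problems are equivalent.

For lost sales, write $u^+=\max\{u,0\}$ and insert between steps 2 and 3 the operation

$$(A,B)\mapsto\big(A(u^+),\ B(u^+)+[p_t((-u)^+)]_{N_0}\big).$$

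It returns a monotone pair. Its exact counterpart preserves outward monotonicity, and the reset does not increase the absolute level, so Lemma 2 still holds. Increase $H$ by $\max_tp_t(U)$. The spare $\sigma$ in (10) covers the additive error in rounding $p_t$, and the proof of Theorem 3 applies. ∎

## 6. Conclusion and Future Research

For independent demands, monotonicity of the four cost functions is enough for an FPTAS, provided that the lead time is zero or that disposal is forbidden or equally delayed. Positive lead times with immediate disposal rule out an FPTAS in general, unless P = NP.

Our reductions have only inverse-polynomial gaps. They leave open whether immediate disposal with a positive lead time admits a scheme that is polynomial for each fixed $\epsilon$. We also do not know whether the dependence $T^2/\epsilon^2$, obtained here for demands with few values, can be reached with CDF oracles.

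## References

Alon, T., N. Halman. 2021. Automatic generation of FPTASes for stochastic monotone dynamic programs made easier. *SIAM J. Discrete Math.* **35**(4).

Chubanov, S., M. Y. Kovalyov, E. Pesch. 2006. An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Math. Programming* **106**(3) 453–466.

Haber, S. 1966. A modified Monte-Carlo quadrature. *Math. Comp.* **20** 361–368.

Halman, N. 2020. Provably near-optimal approximation schemes for implicit stochastic and sample-based dynamic programs. *INFORMS J. Comput.* **32**(4).

Halman, N., G. Nannicini. 2019. Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM J. Optim.* **29**(2) 1131–1163.

Halman, N., G. Nannicini, J. Orlin. 2015. A computationally efficient FPTAS for convex stochastic dynamic programs. *SIAM J. Optim.* **25**(1) 317–350.

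Halman, N., J. B. Orlin, D. Simchi-Levi. 2012. Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. *Oper. Res.* **60**(2) 429–446.

Halman, N., D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi. 2014. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.* **28**(4) 1725–1796.

Halman, N., D. Klabjan, M. Mostagir, J. Orlin, D. Simchi-Levi. 2009. A fully polynomial time approximation scheme for single-item stochastic inventory control with discrete demand. *Math. Oper. Res.* **34**(3) 674–685.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Levi, R., C. Shi. 2013. Approximation algorithms for the stochastic lot-sizing problem with order lead times. *Oper. Res.* **61**(3) 593–602.

Levi, R., M. Pál, R. O. Roundy, D. B. Shmoys. 2007. Approximation algorithms for stochastic inventory control models. *Math. Oper. Res.* **32**(2) 284–302.

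Li, S. 2017. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. *Proc. 28th ACM-SIAM Sympos. Discrete Algorithms*.

Neave, E. H. 1970. The stochastic cash balance problem with fixed costs for increases and decreases. *Management Sci.* **16**(7) 472–490.

Ng, C. T., M. Y. Kovalyov, T. C. E. Cheng. 2010. A simple FPTAS for a single-item capacitated economic lot-sizing problem with a monotone cost structure. *Eur. J. Oper. Res.* **200**(2) 621–624.

Novak, E. 1992. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* **115**(1) 59–68.

Rossi, R., Z. Chen, S. A. Tarim. 2023. On the stochastic inventory problem under order capacity constraints. arXiv:2307.00942.

Shi, C., H. Zhang, X. Chao, R. Levi. 2014. Approximation algorithms for capacitated stochastic inventory systems with setup costs. *Naval Res. Logist.* **61**(4) 304–319.

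van Hoesel, C. P. M., A. P. M. Wagelmans. 2001. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Math. Oper. Res.* **26**(2) 339–357.

Zipkin, P. H. 2000. *Foundations of Inventory Management*. McGraw-Hill, Boston.
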